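\documentclass[11pt,onecolumn]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\Prob{\mathrm{P}}
\def\MSE{\mathrm{MSE}}
\def\one{\mathbf{1}}
\def\cL{\mathcal{L}}
\def\eps{\varepsilon}
\def\ue{\widehat{u}}
\def\bk{\overline{\kappa}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Binary input reconstruction for long random linear systems:\\ the collapse of decision feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The One State Algorithm, a decision feedback equalizer with no feedforward filter, recovers the binary input of a linear system online by subtracting the effect of its own past decisions. We analyze it for independent uniform bits and white Gaussian noise. The impulse response is a unit tap followed by independent Gaussian taps, spread over a time scale $L$ according to a fixed continuous and everywhere positive profile, for instance an exponential one. We prove that, as $L\to\infty$, the long-time bit error rate tends to $1/2$ in probability, uniformly in the initial state. This happens at every fixed positive noise level and for every fixed positive energy of the tail, although the decoder knows the taps exactly. When noise and tail are weak, a detector that ignores the tail is instead almost always right. The proof combines an integration by parts formula for hard decisions with a trace formula for random Toeplitz matrices that is uniform over diagonal weights.
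\end{abstract}

\section{Introduction}\label{s_intro}

Let bits $u_k\in\{0,1\}$ drive the linear system
\begin{equation}\label{system}
y_k=u_k+\sum_{j=1}^{k-1}h_ju_{k-j}+\zeta_k+n_k,\qquad k=1,\dots,K,
\end{equation}
where the taps $h_j$ are known, $\zeta_k$ is the free response of an unknown initial state, and $n_k$ is noise. We want to decide $u_k$ as soon as $y_k$ is read. The One State Algorithm (OSA for short) treats its earlier decisions as correct, removes their contribution from $y_k$, and compares the remainder with $1/2$. A wrong decision therefore disturbs the later ones. The basic question is how much this error propagation costs in the long run.

Fosson \cite{fos} studied the one-dimensional stable system, that is, $h_j=q^j$ with $0<q<1$. She expressed the long-time Mean Square Error (MSE) through a limit law of a scalar Markov process, and indicated multi-dimensional systems and channel equalization as directions for further study. For $N$ taps the corresponding process has $3^N$ states. The classical bound of Duttweiler, Mazo and Messerschmitt \cite{dmm} allows a loss factor of order $2^N$, and Kennedy, Anderson and Bitmead showed that particular channels have very long recovery times and make such bounds tight \cite{ka87,kab87}. In the other direction, they proved fast recovery under a passivity condition \cite{kab89}. These results do not say what happens on a typical long channel.

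We answer this question for a standard model of multipath propagation and reverberation. The main example is the exponential response with Gaussian weights,
\begin{equation}\label{expo}
h_j=\eps\sqrt{2/L}\;q^j g_j,\qquad q=e^{-1/L},\qquad g_j\ \text{independent } \mathcal N(0,1).
\end{equation}
The system is almost surely stable, and the energy $\sum_jh_j^2$ of its tail tends to $\eps^2$ in probability as $L\to\infty$. The residual interference is a sum of many small terms, so it is tempting to treat it as an extra Gaussian noise of variance at most $\eps^2$. This would predict a negligible loss for small $\eps$.

The prediction is wrong. For independent uniform bits, white Gaussian noise of any fixed positive variance, and any fixed $\eps>0$, Theorem \ref{main} gives
\[
\inf_{\zeta}\ \liminf_{K\to\infty}\ \frac1K\sum_{k=1}^K\Prob(\ue_k\neq u_k\mid h)\ \longrightarrow\ \frac12
\qquad\text{in probability as }L\to\infty .
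\]
In the limit the decoder does no better than a coin. The failure is not a rare event that needs an exponentially long transmission: an explicit lower bound holds on every window of length proportional to $L$. We are not aware of an earlier result of this kind.

The heuristic reason is resonance. On average the decision device acts as a gain in a feedback loop, and the frequency response of \eqref{expo} has peaks of order $\eps\sqrt{\log L}$. The loop should thus be unstable unless the gain is small, and the gain is small only when the interference overwhelms the signal. Oscillations at dominant Fourier modes of the weights are known in the physics literature on perceptron sequence generators \cite{ekkk,pkk}. There are three obstacles to a proof. Hard decisions cannot be linearized along a trajectory. The loop operator is unbounded as $L\to\infty$. Finally, the state reached after a long time depends on the taps in an unknown way. Sections \ref{s_resp}, \ref{s_short} and \ref{s_trace} deal with these in turn.

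Sections \ref{s_prob} and \ref{s_alg} describe the model and the decoder, and Section \ref{s_bench} gives three elementary comparisons. The main theorem is stated and proved in Section \ref{s_analysis}.

\subsection{Notation}
We write $\Phi$ for the standard normal distribution function, $\varphi$ for the density of $\mathcal N(0,\sigma^2)$, $\one$ for an indicator, and $|\cdot|$ for the Euclidean norm. The $T\times T$ matrix $S$ is the lower shift, $S_{lk}=\one\{l=k+1\}$. For a real random $T\times T$ matrix $X$ we set
\[
\tau(X)=\frac1T\,\E\tr X,\qquad \|X\|_p=\tau\big((X^\top X)^{p/2}\big)^{1/p}.
\]
These norms satisfy $|\tau(X)|\le\|X\|_1$ and H\"older's inequality. The norms of scalar random variables are written $\|\cdot\|_{L^p}$.

\section{Problem Statement}\label{s_prob}

\emph{Assumption 1:} the $n_k$ are independent $\mathcal N(0,\sigma^2)$ variables, with $\sigma>0$.

\emph{Assumption 2:} the $u_k$ are independent and uniform on $\{0,1\}$.

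\emph{Assumption 3:} $h_j=L^{-1/2}s(j/L)\,g_j$, where the $g_j$ are independent $\mathcal N(0,1)$ variables and the profile $s:[0,\infty)\to(0,\infty)$ is continuous.

Noise, input and taps are mutually independent, and neither $\sigma$ nor $s$ depends on $L$. The taps are drawn once and then stay fixed. Example \eqref{expo} corresponds to $s(x)=\eps\sqrt2\,e^{-x}$. The sequence $\zeta$ is arbitrary and may depend on $h$; the case $\zeta=0$ describes a known initial state.

For binary estimates the MSE is the bit error rate:
\[
\MSE_K(h,\zeta)=\frac1K\sum_{k=1}^K\E\big[(\ue_k-u_k)^2\mid h\big]
=\frac1K\sum_{k=1}^K\Prob(\ue_k\ne u_k\mid h).
\]

\section{Binary Input Reconstruction}\label{s_alg}

For the system \eqref{system}, the OSA is
\[
\ue_k=\one\Big\{y_k-\sum_{j=1}^{k-1}h_j\ue_{k-j}>\frac12\Big\}.
\]
The decision error $\xi_k=\ue_k-u_k$ and the residual interference $z_k$ obey
\begin{equation}\label{dyn}
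z_k=\zeta_k-\sum_{j=1}^{k-1}h_j\xi_{k-j},\qquad
\xi_k=\one\{u_k+z_k+n_k>1/2\}-u_k .
\end{equation}
Given the past, $\xi_k=\nu$ with probability $p_\nu(z_k)$, where
\[
p_{\pm1}(z)=\frac12\,\Phi\Big(\frac{\pm z-1/2}{\sigma}\Big),\qquad p_0=1-p_1-p_{-1}.
\]
Let $f=p_1+p_{-1}$ be the error probability and $\psi=p_1-p_{-1}$ the mean error. We call $\kappa=\psi'$ the \emph{gain}. Direct computation gives
\[
\kappa(z)=\varphi(z)\,e^{-1/(8\sigma^2)}\cosh\frac{z}{2\sigma^2},\qquad
\frac12-f(z)=\varphi(z)\int_0^{1/2}e^{-x^2/(2\sigma^2)}\cosh\frac{xz}{\sigma^2}\,\mathrm dx .
\]
In particular $\kappa$ is positive and bounded, and $p_0\ge1/2$. Bounding the last hyperbolic cosine by its value at $x=1/2$, we get
\begin{equation}\label{gain}
0\le\frac12-f(z)\le\Big(\frac12-f(0)\Big)\frac{\kappa(z)}{\kappa(0)} .
\end{equation}
Here $f(0)=\Phi(-1/(2\sigma))$ is the error rate without error propagation. By \eqref{gain}, a small average gain forces an error rate close to $1/2$.

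\subsection{Similar algorithms}
The OSA arose as a one-state reduction of the causal BCJR decoder; see \cite{fos}, and \cite{ftc} for a version with a vector state. It coincides with the feedback section of the decision feedback equalizer \cite{austin} with perfectly tuned coefficients. Practical equalizers often add a feedforward filter, which changes the law of the effective taps. Our results concern the decoder without that filter.

\section{Benchmarks}\label{s_bench}

The following facts help to locate the cause of the collapse. The second is a noisy version of the passivity idea of \cite{kab89}.

\begin{proposition}\label{bench}
Let Assumptions 1 and 2 hold, and let $\zeta=0$.
\begin{enumerate}
\item[(i)] For fixed $h\in\ell^2$, the memoryless rule $\one\{y_k>\frac12+\frac12\sum_{j<k}h_j\}$ errs with probability at most $\exp\big(-1/(8\sigma^2+2\sum_jh_j^2)\big)$.
\item[(ii)] If $h\in\ell^1$ and $\sum_jh_j\cos(j\omega)\ge-\delta$ for all $\omega$, with $\delta\ge0$, then the OSA has $\MSE_K(h,0)\le f(0)+C_\sigma\delta$ for all $K$, where $C_\sigma$ depends only on $\sigma$.
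\item[(iii)] Suppose that independent centered Gaussian taps with $\sum_j\E h_j^2\le\eps^2$ are drawn afresh at each time and revealed to the decoder. Then the OSA errs with probability at most $\Phi\big(-1/(2\sqrt{\sigma^2+\eps^2})\big)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) The variable $n_k+\sum_{j<k}h_j(u_{k-j}-\frac12)$ is independent of $u_k$ and subgaussian with variance proxy $\sigma^2+\frac14\sum_jh_j^2$. Apply the Chernoff bound.

(ii) The function $f$ is smooth, even and bounded, while $\psi$ is odd with $\psi'>0$. Hence $f(z)-f(0)\le C_\sigma z\psi(z)$. Moreover $\E[z_k\psi(z_k)]=\E[z_k\xi_k]$, and Parseval's identity gives $\sum_{k\le K}z_k\xi_k\le\delta\sum_{k\le K}\xi_k^2\le\delta K$.

(iii) Given the past, $z_k+n_k$ is centered Gaussian with variance at most $\sigma^2+\eps^2$, and is independent of $u_k$.
\end{proof}

By (i), the system \eqref{expo} is easy to decode when $\eps$ and $\sigma$ are small. If every $g_j$ in \eqref{expo} is replaced by $1$, then (ii) applies with $\delta=\eps/\sqrt{2L}$, so the length of the response is harmless by itself. By (iii), randomness alone is harmless too: the collapse needs the same random taps to act at all times.

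Part (ii) also shows that the collapse sets in slowly for weak tails. The Salem--Zygmund estimate \cite{kah} gives $\delta=O(\eps\sqrt{\log L})$ for \eqref{expo} with high probability. At fixed $\sigma$, a substantial loss thus requires $\log L$ to be at least of order $\eps^{-2}$.

\section{Analysis of the Algorithm}\label{s_analysis}

\begin{theorem}\label{main}
Let Assumptions 1--3 hold, and set $c_*=\big(\kappa(0)s(0)\big)^{-2}$.
\begin{enumerate}
\item[(a)] For all $c,\eta>0$, with probability tending to one as $L\to\infty$,
\[
\inf_\zeta\ \MSE_{\lceil cL\rceil}(h,\zeta)\ \ge\ \frac12-\Big(\frac12-f(0)\Big)\sqrt{\frac{c_*}{c}}-\eta .
\]
\item[(b)] As $L\to\infty$, $\ \inf_\zeta\liminf_{K\to\infty}\MSE_K(h,\zeta)\to\frac12$ in probability.
\end{enumerate}
Both statements also hold for the finite-dimensional systems obtained by setting $h_j=0$ for $j>N_L$, provided that $N_L/L\to\infty$.
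\end{theorem}

We deduce this from a bound on the average gain over one window,
\[
\bk=\frac1T\sum_{k=1}^T\kappa_k,\qquad \kappa_k=\kappa(z_k).
\]

\begin{theorem}\label{moment}
Let Assumptions 1 and 2 hold, and fix $a,\bar a,b>0$. For each $T$ let $h_j=T^{-1/2}a_jg_j$, $1\le j<T$, with independent $\mathcal N(0,1)$ variables $g_j$ and deterministic numbers
\begin{equation}\label{aj}
a\,e^{-bj/T}\le a_j\le\bar a .
\end{equation}
Let $\zeta\in\R^T$ be any measurable function of $h$. Then, for every integer $m\ge1$,
\[
\limsup_{T\to\infty}\ \E\big[\bk^{\,m+1}\big]\le\frac{e^b\sqrt{m+1}}{\sigma\,a^{m}} .
\]
\end{theorem}

Sections \ref{s_resp}--\ref{s_pf2} use the setting of Theorem \ref{moment}. Since $h$ and $-h$ have the same law, we reverse the sign in \eqref{dyn} and write $z=\zeta+H\xi$. We fix $m$ and use the matrices
\[
H=\sum_{j=1}^{T-1}h_jS^j,\qquad
\widetilde H=\sum_{j=1}^{T-1}a_j^{-2}h_jS^j,\qquad
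B=\widetilde H^{\,m},\qquad \Omega=\diag(\kappa_1,\dots,\kappa_T).
\]
The idea is to estimate in two ways the correlation between the errors $\xi$ and the filtered noise $Bn$. Following the feedback loop gives a lower bound in terms of $\bk^{\,m+1}$, while $|\xi_k|\le1$ gives an upper bound.

Constants $C$ may depend on $\sigma,a,\bar a,b$ and on fixed integers $m,p,r$. They do not depend on $T$, on $\zeta$, or on the integer $J$ introduced below. Estimates are meant for all sufficiently large $T$.

\subsection{The response of hard decisions}\label{s_resp}

Let $\mathcal F_k$ be generated by $h$ and by $(u_j,n_j)_{j\le k}$. For $\nu=\pm1$ define
\[
\lambda^\nu_{lk}=\exp\Big(\frac{\nu h_{l-k}n_l}{\sigma^2}-\frac{h_{l-k}^2}{2\sigma^2}\Big),\qquad
\rho^\nu_{k,t}=\prod_{k<l\le t}\lambda^\nu_{lk},\qquad
\theta^\nu_k=\frac{|p_\nu'(z_k)|}{p_0(z_k)}\,\one\{\xi_k=0\},
\]
where empty products equal $1$. Then
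\begin{equation}\label{theta}
0\le\theta^\nu_k\le\frac1{2\sigma},\qquad \E[\theta_k^1+\theta_k^{-1}\mid\mathcal F_{k-1}]=\kappa_k .
\end{equation}
Put $\mu=\bar a^2/\sigma^2$. For fixed $p\ge1$ we have
\begin{equation}\label{rho}
\|\rho^\nu_{k,t}\|_{L^p}\le e^{p\mu(t-k)_+/T},\qquad
\|\rho^\nu_{k,t}-\rho^\nu_{k,t'}\|_{L^p}\le C\sqrt{|t-t'|/T}.
\end{equation}
Indeed, $\E[(\rho^\nu_{k,t})^p\mid h]=\exp\big(p(p-1)\sum_{j\le t-k}h_j^2/(2\sigma^2)\big)$, and $\E e^{xg_1^2/2}\le e^x$ for $0\le x\le1/2$. This gives the first bound. For the second, let $t'<t$ and write $\rho^\nu_{k,t}=\rho^\nu_{k,t'}e^Y$. Every fixed $L^p$ norm of $Y$ is $O(\sqrt{(t-t')/T})$, and $e^Y$ has bounded moments by the same computation. Now use $|e^Y-1|\le|Y|(1+e^Y)$.

The role of the linearized loop is played by the strictly lower triangular matrix
\[
A_{lk}=h_{l-k}\,w_{k,l-1}\quad(l>k),\qquad w_{k,t}=\sum_{\nu=\pm1}\theta_k^\nu\rho^\nu_{k,t}\ \ge0 .
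\]
We call a random matrix $X$ \emph{predictable} if its $k$-th row $X_k$ is $\mathcal F_{k-1}$-measurable for each $k$. If $X$ is predictable, so are $AX$ and $XB^\top$. For predictable $X$ set
\[
\cL(X)=\frac1{T\sigma^2}\,\E\sum_{k=1}^Tn_kX_k\xi .
\]

\begin{lemma}\label{response}
If $X$ is predictable and $\|X\|_4<\infty$, then
\[
|\cL(X)|\le\sigma^{-1}\|X\|_2,\qquad
\big|\cL\big((I-A)X\big)-\tau(\Omega X)\big|\le CT^{-1/4}\|X\|_4 .
\]
\end{lemma}

\begin{proof}
The vectors $n_kX_k$ are martingale differences and $|\xi|\le\sqrt T$. The first bound follows from the Cauchy--Schwarz inequality.

Let $V_k(\nu)=\E[\xi\mid\mathcal F_{k-1},\xi_k=\nu]$. The later errors depend on $(u_k,n_k)$ only through $\xi_k$, so $\E[\xi\mid\mathcal F_k]=V_k(\xi_k)$. Differentiating the Gaussian density with respect to its mean gives $\E[n_k\one\{\xi_k=\nu\}\mid\mathcal F_{k-1}]=\sigma^2p_\nu'(z_k)$. The three derivatives sum to zero, hence
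\[
\sigma^{-2}\E[n_k\xi\mid\mathcal F_{k-1}]=\sum_{\nu=\pm1}p_\nu'(z_k)\big(V_k(\nu)-V_k(0)\big).
\]
Changing $\xi_k$ from $0$ to $\nu$ has the same effect on the later errors as adding $\nu h_{l-k}$ to each $n_l$, $l>k$. The density of this shift is $\rho^\nu_{k,T}$. Therefore, with $\mathbf e_k$ the $k$-th coordinate vector,
\[
V_k(\nu)-V_k(0)=\nu\mathbf e_k+\E\big[(\rho^\nu_{k,T}-1)\xi\mid\mathcal F_{k-1},\xi_k=0\big].
\]
Since $p_\nu'=\nu|p_\nu'|$, we obtain
\begin{equation}\label{flip}
\sigma^{-2}\E[n_kX_k\xi]=\E[\kappa_kX_{kk}]+\E\Big[\sum_{\nu=\pm1}\nu\theta_k^\nu(\rho^\nu_{k,T}-1)\,X_k\xi\Big].
\end{equation}
Now $\rho^\nu_{k,T}-1=\sum_{l>k}\rho^\nu_{k,l-1}(\lambda^\nu_{lk}-1)$. So the sum over $\nu$ in \eqref{flip} equals $\sum_{l>k}(\sigma^{-2}n_lA_{lk}+R_{lk})$, where $R$ is strictly lower triangular with
\[
R_{lk}=\sum_{\nu=\pm1}\nu\theta_k^\nu\rho^\nu_{k,l-1}\Big(\lambda^\nu_{lk}-1-\frac{\nu h_{l-k}n_l}{\sigma^2}\Big).
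\]
Summing \eqref{flip} over $k$ gives
\[
\cL(X)=\tau(\Omega X)+\cL(AX)+\frac1T\,\E\sum_l(RX)_l\,\xi .
\]
The rows $(RX)_l$ are martingale differences, so the last term has modulus at most $\|RX\|_2\le\|R\|_4\|X\|_4$. Taylor's formula and \eqref{rho} give $\|R_{lk}\|_{L^4}\le C/T$. Hence $\|R\|_4^4\le T^{-1}\E(\sum_{l,k}R_{lk}^2)^2\le C/T$.
\end{proof}

\subsection{Contraction on short intervals}\label{s_short}

For an integer $J\ge1$, split $\{1,\dots,T\}$ into the intervals $I_i=\{k:(i-1)T/J<k\le iT/J\}$, $i=1,\dots,J$. Let $P_i$ be the coordinate projection on $I_i$ and $t_i=\lfloor(i-1)T/J\rfloor$. Freezing the weights at the start of each interval gives
\[
A^{[J]}=\sum_{i=1}^JP_i\,H\,\diag_k(w_{k,t_i}).
\]

\begin{lemma}\label{short}
For every even $p$,
\[
\|H\|_p+\|B\|_p+\|A\|_p\le C,\qquad \|A-A^{[J]}\|_p\le CJ^{-1/2}.
\]
If $J\ge60\mu$, then $\|(P_iAP_i)^r\|_4\le2^{-r}$ for each fixed $r\ge1$ and all $i$.
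\end{lemma}

\begin{proof}
We first prove a Gaussian form of the smoothness inequality for trace norms \cite{bcl}. Let $g\sim\mathcal N(0,1)$ be independent of the matrices $X,Y$. Expanding the trace and applying H\"older's inequality,
\[
\|X+gY\|_p^p\le\sum_{i=0}^{p/2}\binom p{2i}(2i-1)!!\,\|X\|_p^{p-2i}\|Y\|_p^{2i}
\le\big(\|X\|_p^2+p\|Y\|_p^2\big)^{p/2},
\]
because $\binom p{2i}(2i-1)!!\le\binom{p/2}ip^i$. By induction on $j$,
\begin{equation}\label{khin}
\Big\|\sum_jh_jS^jD_j\Big\|_p^2\le\frac{p\bar a^2}{T}\sum_j\|D_j\|_p^2
\end{equation}
whenever each matrix $D_j$ is a function of the noise and of $h_1,\dots,h_{j-1}$. This bounds all the norms of $H$ and $\widetilde H$, and hence those of $B$.

Next write
\[
A=\sum_{\nu=\pm1}\Big(\sum_jh_jS^jD_j^\nu\Big)\diag_k(\theta_k^\nu),\qquad
D_j^\nu=\diag_k\big(\rho^\nu_{k,k+j-1}\one\{k+j\le T\}\big).
\]
The matrix $D_j^\nu$ involves only the noise and $h_1,\dots,h_{j-1}$, so \eqref{khin} applies. Let $\gamma\ge0$ and $\Gamma=\diag_k(e^{-\gamma k/T})$. Since $\Gamma S^j\Gamma^{-1}=e^{-\gamma j/T}S^j$, the bounds \eqref{theta} and \eqref{rho} yield
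\begin{equation}\label{weighted}
\|\Gamma A\Gamma^{-1}\|_p^2\le\frac{p\mu}{T}\sum_{j=1}^{T-1}e^{-2(\gamma-p\mu)j/T}.
\end{equation}
The choice $\gamma=0$ bounds $\|A\|_p$. The matrix $A-A^{[J]}$ has the same form as $A$, with entries $\rho^\nu_{k,k+j-1}-\rho^\nu_{k,t_i}$ for $k+j\in I_i$. As $0\le k+j-1-t_i\le T/J$, the second bound in \eqref{rho} gives $\|A-A^{[J]}\|_p\le CJ^{-1/2}$.

Finally take $p=4r$ and $\gamma=9p\mu$. The right side of \eqref{weighted} is then at most $1/16$. Undoing the conjugation on $I_i$ costs at most $e^{\gamma/J}\le e^{0.6r}\le2^r$. Hence
\[
\|(P_iAP_i)^r\|_4\le2^r\,\|\Gamma A\Gamma^{-1}\|_{4r}^r\le2^{-r}.\qedhere
\]
\end{proof}

\subsection{A uniform trace formula}\label{s_trace}

The weights $\kappa_k$ and $w_{k,t}$ depend on the taps, also through the arbitrary function $\zeta$. We therefore need to compute traces simultaneously for all diagonal weights. Uniform statements of a similar kind are known for Haar unitary matrices by concentration of measure \cite{jek}, but a Toeplitz matrix contains far less randomness. We use Maurey's random sparsification \cite{pis} instead. The idea of covering the image of a multilinear map by randomly perturbing its arguments also appears in \cite{lat,ban}.

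Let $F$ be the unitary Fourier matrix of order $N$, and let $\mathsf S$ be the cyclic shift.

\begin{lemma}\label{circ}
Fix $r\ge1$ and $\alpha>0$. Let $G_i=\sum_{j=0}^{N-1}\alpha_{ij}g_{ij}\mathsf S^j$, $1\le i\le r$, with independent $\mathcal N(0,1)$ variables $g_{ij}$ and real numbers $|\alpha_{ij}|\le\alpha N^{-1/2}$. There are $C,\beta>0$, depending only on $r$ and $\alpha$, such that for every deterministic unitary $Z$
\[
\E\sup_{D_1,\dots,D_r}\frac1N\big|\tr(ZD_1G_1\cdots D_rG_r)\big|\le CN^{-\beta},
\]
where the $D_i$ range over diagonal matrices with entries in $[-1,1]$.
\end{lemma}

\begin{proof}
\emph{Step 1: reduction to signs.} The supremum is attained at diagonal sign matrices, and it is a seminorm in each $G_i$. By Jensen's inequality, its mean can only increase when independent centered variables are added to the coefficients. We may thus assume that the coefficients are independent circular complex Gaussians of variance $2\alpha^2/N$. The eigenvalues of $G_i$ are then independent circular Gaussians of variance $2\alpha^2$.

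Split the eigenvalues into real and imaginary parts, and write each part as a modulus times an independent sign. By the contraction principle \cite[Theorem 4.4]{lt}, multiplying the terms of a sum with independent uniform signs by real numbers of modulus at most $M$ increases its mean seminorm by at most a factor $M$. So, at the cost of a factor $C(\log N)^{r/2}$, we may replace $G_i$ by the Hermitian unitary matrix $Q_i=F^*\diag(x^{(i)})F$, where the $x^{(i)}$ are independent and uniform on $\{\pm1\}^N$.

We prove by induction on $r$ the stronger bound
\begin{equation}\label{strong}
\E\max_{D_0,\dots,D_r}\frac1N\big|\tr(D_0ZD_1Q_1\cdots D_rQ_r)\big|\le CN^{-\beta_r},\qquad\beta_r>0,
\end{equation}
where $D_0$ ranges over \emph{signed permutation} matrices and $D_1,\dots,D_r$ over diagonal sign matrices.

\emph{Step 2: delocalization.} For a unitary $V$ let $\chi(V)=N^{-1}\sum_{\omega,k}|V_{\omega k}|^4$. The matrix $(|V_{\omega k}|^2)$ is doubly stochastic, hence a convex combination of permutation matrices. Consequently
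\[
N\chi(V)\le\sum_{\omega,k}|V_{\omega k}|^2\,|V_{\omega k}|\le\max_\pi\sum_\omega|V_{\omega\pi(\omega)}|\le2\max_{D_0}|\tr(D_0V)|,
\]
where the last step treats real and imaginary parts separately. Define
\[
V_i=Q_iD_{i+1}\cdots Q_{r-1}D_rF^*\quad(1\le i<r),\qquad V_r=F^*,
\]
and let $\chi_*$ be the maximum of $\chi(V_i)$ over $1\le i\le r$ and all diagonal signs. We have $\chi(F^*)=1/N$. For $i<r$, the matrix $V_i^*=FD_rQ_{r-1}\cdots D_{i+1}Q_i$ contains $r-i<r$ random factors. The induction hypothesis with $Z=F$ gives $\E\chi_*\le CN^{-\beta}$ for some $\beta\in(0,1]$. When $r=1$, this needs no hypothesis.

\emph{Step 3: sparsification.} Condition on $Q_1,\dots,Q_{r-1}$. The trace in \eqref{strong} equals $\sum_\omega x^{(r)}_\omega v_\omega$, where $v$ is the diagonal of the unitary matrix
\[
FD_0ZD_1Q_1\cdots Q_{r-1}D_rF^*.
\]
In particular $|v|\le\sqrt N$. Fix $D_0,\dots,D_r$ and $\delta\in[1/N,1]$. Obtain $\widetilde D_i$ from $D_i$ by keeping each nonzero entry independently with probability $\delta$ and dividing the kept entries by $\delta$. Replace $D_i$ by $\widetilde D_i$ in the order $i=0,\dots,r$.

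At step $0$ the change of $v$ is the diagonal of $F(\widetilde D_0-D_0)V$ with $V$ unitary. All entries of $F$ have modulus $N^{-1/2}$, so its mean squared norm is at most $\delta^{-1}$. At step $i\ge1$ the change is the diagonal of $U(\widetilde D_i-D_i)V_i$, where $U$ is independent of $\widetilde D_i$ and has operator norm at most $\delta^{-i}$. Given $U$, its mean squared norm is at most
\[
\delta^{-1}\sum_{\omega,k}|U_{\omega k}|^2|(V_i)_{k\omega}|^2
\le\delta^{-1}\big(N\delta^{-4i}\big)^{1/2}\big(N\chi_*\big)^{1/2}.
\]
By Markov's inequality, some outcome keeps at most $3(r+1)\delta N$ entries in total and moves $v$ by at most $d=C\delta^{-r-1}\sqrt N\chi_*^{1/4}$.

There are at most $\exp(C\delta N\log N)$ tuples $(\widetilde D_0,\dots,\widetilde D_r)$ with so few nonzero entries, each equal to $\pm1/\delta$. Project the corresponding vectors on the ball of radius $\sqrt N$. Every possible $v$ lies within distance $d$ of one of the projected vectors. The subgaussian maximal inequality, applied to $x^{(r)}$, bounds the conditional mean of the maximum in \eqref{strong} by $d/\sqrt N+C\sqrt{\delta\log N}$. After averaging over $Q_1,\dots,Q_{r-1}$ this is at most
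\[
C\big(\delta^{-r-1}N^{-\beta/4}+\sqrt{\delta\log N}\big).
\]
The choice $\delta=N^{-\beta/(8r+8)}$ completes the induction.
\end{proof}

\begin{lemma}\label{trace}
For each $r\ge0$ there is $\beta>0$ such that
\[
\E\sup_{D_0,\dots,D_r}\bigg|\frac1T\tr\big(D_0HD_1\cdots HD_rB^\top\big)
-\one\{r=m\}\frac{m!}{T^{m+1}}\sum_{k_0>\dots>k_m}\prod_{i=0}^m(D_i)_{k_ik_i}\bigg|\le CT^{-\beta},
\]
where the $D_i$ range over diagonal matrices with entries in $[-1,1]$, and the second term is absent if $r\neq m$. Moreover
\begin{equation}\label{normB}
\|B\|_2^2\le\frac{e^{2b}a^{-2m}}{m+1}+\frac CT .
\end{equation}
\end{lemma}

\begin{proof}
Take $N=2T$ and let $P$ project on the first $T$ coordinates. For $j<T$ we may write $S^j=P\mathsf S^jP$ and $(S^j)^\top=P\mathsf S^{-j}P$. The trace becomes that of a product of diagonal matrices and $r+m$ circulants. All these circulants are built from the same Gaussian vector $g$, with coefficients $O(T^{-1/2})$.

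We use two facts on Wick products \cite[Chapters 3 and 4]{jan}. First, a product of centered jointly Gaussian variables is the sum, over all partial pairings of the factors, of the product of the covariances of the pairs times the Wick product of the unpaired factors. Second, if $g=d^{-1/2}(g^{(1)}+\dots+g^{(d)})$ with independent standard Gaussian vectors $g^{(i)}$, then
\[
{:}\,g_{j_1}\cdots g_{j_d}\,{:}\ =\ d^{d/2}\,\E\big[g^{(1)}_{j_1}\cdots g^{(d)}_{j_d}\mid g\big].
\]

Consider a pairing that leaves $d\ge1$ factors unpaired. By the second fact and Jensen's inequality, we may replace the unpaired circulants by independent ones, losing a constant factor in the mean supremum. Each pair produces a sum over fewer than $T$ common lags, with weights $O(1/T)$, in which both paired factors are powers of $\mathsf S$. Such powers commute with circulants, and conjugation by them permutes the entries of a diagonal matrix. For fixed lags they can therefore be collected into a single unitary $Z$. By Lemma \ref{circ} and the triangle inequality, this pairing contributes at most $CT^{-\beta}$ to the mean supremum.

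The complete pairings add up to the expectation of the trace for deterministic $D_i$. To compute it, expand
\[
\frac1T\sum_{k_0>\dots>k_r}\ \prod_{i=0}^r(D_i)_{k_ik_i}\prod_{i=1}^rh_{k_{i-1}-k_i}
\sum_{j_1+\dots+j_m=k_0-k_r}\ \prod_{i=1}^ma_{j_i}^{-2}h_{j_i}.
\]
The summation variables are $k_0$, the $r$ lags of $H$ and the $m$ lags of $\widetilde H$, and the two groups of lags must have equal sums. A complete pairing leaves $(r+m)/2$ lags, and each term has weight $O(T^{-1-(r+m)/2})$. If some pair lies inside one group, the constraint determines its lag from the others, and the contribution is $O(1/T)$ uniformly in the $D_i$. Otherwise $r=m$, the pairing is one of the $m!$ bijections between the groups, and the constraint holds automatically. Since $\E[a_j^{-2}h_j^2]=1/T$, these bijections give the stated main term.

The same count, with $\widetilde H$ in place of $H$, gives
\[
\|B\|_2^2=\frac{m!}{T^{m+1}}\sum_{k_0>\dots>k_m}\prod_{i=1}^ma_{k_{i-1}-k_i}^{-2}+O(1/T).
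\]
By \eqref{aj} each product is at most $e^{2b}a^{-2m}$, and there are at most $T^{m+1}/(m+1)!$ terms. This proves \eqref{normB}.
\end{proof}

We now transfer the formula from $H$ to $A$.

\begin{lemma}\label{words}
If $r\ne m$ and $\Delta_0,\dots,\Delta_r$ are deterministic coordinate projections, then
\[
\tau\big(\Omega\,\Delta_0A\Delta_1\cdots A\Delta_rB^\top\big)\to0\qquad(T\to\infty).
\]
Furthermore, $\tau(\Omega A^mB^\top)\ge\E[\bk^{\,m+1}]/(m+1)-o(1)$.
\end{lemma}

\begin{proof}
By Lemma \ref{short} and H\"older's inequality, replacing each $A$ by $A^{[J]}$ changes these traces by at most $CJ^{-1/2}$. We let $T\to\infty$ first and $J\to\infty$ afterwards.

For fixed $J$ we obtain finitely many traces of the form in Lemma \ref{trace}, with random diagonal matrices. By \eqref{theta} and \eqref{rho}, their entries have bounded moments of every fixed order. With probability tending to one, all entries are then at most $T^{\beta/(2r+2)}$. By multilinearity, the difference between each normalized trace and its main term in Lemma \ref{trace} tends to zero in probability. Both quantities are bounded in $L^2$ by H\"older's inequality, so the difference also tends to zero in $L^1$. This proves the first claim.

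For $\tau(\Omega A^mB^\top)$, all summands of the main term are nonnegative. Keeping only those whose indices lie in different intervals, we see that the main term is at least
\begin{equation}\label{mainterm}
m!\sum_{i_0>\dots>i_m}\bk_{i_0}\prod_{\ell=1}^m\Big(\frac1T\sum_{k\in I_{i_\ell}}w_{k,t_{i_{\ell-1}}}\Big),
\qquad \bk_i=\frac1T\sum_{k\in I_i}\kappa_k .
\end{equation}
We claim that, for $\max I_i\le t\le T$,
\begin{equation}\label{lln}
\frac1T\sum_{k\in I_i}(w_{k,t}-\kappa_k)\to0\quad\text{in }L^2 .
\end{equation}
Write $w_{k,t}-\kappa_k=(\theta_k^1+\theta_k^{-1}-\kappa_k)+\sum_\nu\theta_k^\nu(\rho^\nu_{k,t}-1)$. The first part is a bounded martingale difference by \eqref{theta}. For the second, fix $\nu$. If $k<l\le t$, then
\[
\E\big[(\rho^\nu_{k,t}-1)(\rho^\nu_{l,t}-1)\mid\mathcal F_l\big]=\rho^\nu_{k,l}\,(e^Y-1),\qquad
Y=\sigma^{-2}\sum_{l<j\le t}h_{j-k}h_{j-l}.
\]
The summands of $Y$ are orthogonal in $L^2$, so $\E Y^2\le C/T$. Also $|Y|\le\sigma^{-2}\sum_jh_j^2$ has bounded exponential moments of every fixed order. The factor $\theta_k^\nu\theta_l^\nu$ is bounded and $\mathcal F_l$-measurable. Hence the mixed second moments of the variables $\theta_k^\nu(\rho^\nu_{k,t}-1)$ are $O(T^{-1/2})$, while their second moments are bounded. This proves \eqref{lln}.

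All factors in \eqref{mainterm} have bounded moments, so its expectation equals
\[
m!\,\E\sum_{i_0>\dots>i_m}\bk_{i_0}\cdots\bk_{i_m}+o(1).
\]
Finally $\sum_i\bk_i=\bk$ and $0\le\bk_i\le C/J$. Terms with a repeated index thus contribute at most $C/J$ to the expansion of $\bk^{\,m+1}$, and the last display is at least $\E[\bk^{\,m+1}]/(m+1)-C/J-o(1)$.
\end{proof}

\subsection{Proof of Theorem \ref{moment}}\label{s_pf2}

We would like to apply Lemma \ref{response} to $(I-A)^{-1}B^\top$, but we have no bound on its moments. We use an approximate inverse instead, in the spirit of the approximate integration by parts of \cite{hm}. The Neumann series is truncated separately on each short interval, at an order chosen after all the earlier ones.

Fix $\eta>0$, take $J=\lceil60\mu\rceil$, and put $A_i=P_iAP_i$. For $i=1,\dots,J$ define successively
\[
Y^{(i)}=P_i+P_iA\sum_{j<i}X^{(j)},\qquad X^{(i)}=\sum_{r=0}^{M_i-1}A_i^{\,r}\,Y^{(i)} .
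\]
The integers $M_i$ do not depend on $T$ and are chosen as follows. Once $M_1,\dots,M_{i-1}$ are fixed, $Y^{(i)}$ is a fixed polynomial in $A$ and the projections. By Lemma \ref{short}, $\|Y^{(i)}B^\top\|_4\le C_i$ for some constant $C_i$. We pick $M_i>m$ with $2^{-M_i}C_i\le\eta/J$.

Let $X=\sum_iX^{(i)}$. Since $X^{(j)}=P_jX^{(j)}$ and $P_iAP_j=0$ for $j>i$,
\[
P_i(I-A)X=(I-A_i)X^{(i)}-\big(Y^{(i)}-P_i\big)=P_i-A_i^{M_i}Y^{(i)} .
\]
Summing over $i$ and using the last bound of Lemma \ref{short}, we get
\[
\big\|(I-A)XB^\top-B^\top\big\|_2\le\sum_i\|A_i^{M_i}\|_4\,\|Y^{(i)}B^\top\|_4\le\eta .
\]
The matrix $XB^\top$ is predictable and $\|XB^\top\|_4$ is bounded in $T$. Lemma \ref{response} therefore gives
\begin{equation}\label{upper}
\tau(\Omega XB^\top)=\cL\big((I-A)XB^\top\big)+o(1)\le\sigma^{-1}\big(\|B\|_2+\eta\big)+o(1).
\end{equation}

On the other hand, $X$ is the sum of the finitely many words $P_{i_0}AP_{i_1}\cdots AP_{i_r}$, with $r\ge0$ and $i_0\ge\dots\ge i_r$, in which each index $i$ occurs at most $M_i$ times. As $M_i>m$, the words with $r=m$ add up to $A^m$. By Lemma \ref{words},
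\begin{equation}\label{lower}
\tau(\Omega XB^\top)=\tau(\Omega A^mB^\top)+o(1)\ge\frac{\E[\bk^{\,m+1}]}{m+1}-o(1).
\end{equation}
Combine \eqref{upper}, \eqref{lower} and \eqref{normB}, and let $\eta\to0$. \qed

\subsection{Proof of Theorem \ref{main}}

(a) Let $L\ge1$ and $T=\lceil cL\rceil$. Only the taps with $j<T$ affect $\MSE_T$, so a truncation at $N_L$ is irrelevant for large $L$. These taps are $h_j=T^{-1/2}a_jg_j$ with $a_j=\sqrt{T/L}\,s(j/L)$.

Fix $0<a'<a<\sqrt c\,s(0)$. Since $s$ is continuous and positive, there is $b'>0$ such that $\sqrt c\,s(x)\ge ae^{-b'x}$ on $[0,c]$. As $c\le T/L\le c+1$, condition \eqref{aj} holds with $b=(c+1)b'$ and $\bar a=\sqrt{c+1}\max_{[0,c]}s$.

Let $\kappa^*(h)=\sup_{\zeta\in\R^T}\E[\bk\mid h]$. This conditional mean is continuous in $(h,\zeta)$, so the supremum may be restricted to rational $\zeta$. It is then attained within $1/T$ by a measurable choice $\zeta(h)$. Apply Theorem \ref{moment} to this choice. The inequalities of Jensen and Markov give, for every $m$,
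\[
\limsup_{L\to\infty}\Prob\big(\kappa^*(h)>1/a'\big)\le\frac{a'e^b\sqrt{m+1}}{\sigma}\Big(\frac{a'}a\Big)^m .
\]
The right side tends to zero as $m\to\infty$. By \eqref{gain}, with probability tending to one,
\[
\frac12-\inf_\zeta\MSE_T(h,\zeta)\le\Big(\frac12-f(0)\Big)\frac1{\kappa(0)\,a'} .
\]
Taking $a'$ close to $\sqrt c\,s(0)$ proves (a).

(b) Fix $h$ and $\zeta$, and cut time into consecutive windows of length $T$. Conditionally on the past, the errors in each window follow \eqref{dyn} with the same taps and a new sequence $\zeta'$, which absorbs the earlier errors. Hence
\[
\inf_{\zeta'}\MSE_T(h,\zeta')\le\liminf_{K\to\infty}\MSE_K(h,\zeta)\le\frac12 ,
\]
where the upper bound comes from \eqref{gain}. Now apply (a) with $c$ large and $\eta$ small. \qed

\section{Conclusion}\label{s_concl}

Under Assumptions 1--3, the long-time error rate of the One State Algorithm tends to $1/2$ as the response becomes long. Stability of the system, a small tail energy, a high signal-to-noise ratio, and exact knowledge of the taps and of the initial state do not prevent this. In particular, no bound that depends only on the noise level and the tail energy, both positive, can guarantee an error rate bounded away from $1/2$.

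The result is asymptotic: we give no rate in $L$, and Proposition \ref{bench} shows that $L$ must be very large when the tail is weak. We have not proved that $c_*L$ is the exact time at which the loss begins. The limit $1/2$ remains open for profiles with bounded support, for random tails added to a deterministic response with several taps, and for equalizers with a feedforward filter.

\end{document}
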